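# Separating Advertising from a Marketplace with Many Resellers: Does It Matter When the Commission Is Below One Half?

Claude

*Autonomous unpublished manuscript*

## Abstract

Regulators have proposed that e-commerce platforms give up their advertising businesses. The two-seller model of Zhang, Kwark, Raghunathan and Wang (2025) predicts that the spun-off firm would abandon targeting, possibly at society's expense. We give each product $N$ sellers and let the owner of the ad positions disclose any public signal about the consumer. Sellers have zero costs, pay a fixed commission, and choose uniform prices together with bids in a second-price auction. The owner selects among pure-strategy equilibria.

In the Hotelling market of Zhang et al., with $N$ even and sufficiently large, the independent firm targets so well that welfare is first-best. Below an explicit commission rate that tends to one half, the two owners have exactly the same optimal policies. Above one half, separation benefits consumers and eliminates seller profits. Up to terms of order $o(1/N)$, the same threshold governs any number of products and any bounded valuation distribution satisfying a density condition. Reselling matters. With one ad position and an even number of exclusive, symmetric products, separation can nearly halve sales at any commission rate, although it cannot do worse.

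## 1. Introduction

A retail platform earns commissions on its sellers' sales and fees from their sponsored listings. Spinning off the advertising business would leave the targeting decision with a firm that receives only the fees. Whether this is good policy depends on how differently that firm would use consumer data.

Zhang et al. (2025) study this question with two sellers and a signal that is either the truth or noise. They conclude that an independent advertising firm chooses zero precision, because information weakens the losing bid. Their integrated platform may value precision for its effect on commissions, and separation can then reduce welfare. On a large marketplace, however, many sellers often offer the same product, and the owner of the ad positions decides what to disclose as well as how accurately. Allowing for both turns the problem into one of information design in an auction whose bidders determine their own values through their prices.

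We solve this problem for markets with many resellers. We keep zero costs, a fixed commission and a second-price auction without a reserve, and we let the owner choose a public signal and a pure-strategy equilibrium. The independent firm does not abandon targeting. It sorts consumers by favorite product and willingness to pay, and induces two sellers to specialize in each group. No seller discriminates, but together they act as a discriminating monopolist, and competition within each pair passes the proceeds to the auctioneer.

The integrated platform wants the same arrangement when its commission is below roughly one half. For the Hotelling market with a sufficiently large even number of sellers per product, we prove that the optimal policies coincide exactly below an explicit rate. We also prove that separation lowers welfare there at no commission rate (Proposition 1). Exact neutrality extends to a single product with an arbitrary bounded valuation distribution (Proposition 2). For general product lines satisfying a density condition, we determine every party's payoff up to $o(1/N)$. The threshold is one half whatever the preferences and click-through rates (Proposition 3).

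The concern about targeting survives when sellers have exclusive products. For symmetric markets with one ad position and an even number of sellers, the worst-case loss of sales from separation is exactly one half, at every commission rate (Proposition 4).

## 2. Literature Review

One stream of research studies platforms with both advertising and commission revenue. Zhang et al. (2025) is the closest paper, and we adopt its timing, click model and comparison of ownership structures. Bar-Isaac and Shelegia (2023) and Achim (2026) study commissions and sponsored placement when identical retailers compete for consumers who compare prices, a feature that our model shares. Yu (2024) estimates the welfare effects of sponsored listings on Amazon. These three papers focus on fees and the sale of placement. We ask how ownership changes an unrestricted targeting decision.

A second stream studies disclosure in auctions with exogenous bidder values. Board (2009) shows that its revenue effect depends on the number of bidders. Pooling impressions to keep the top two bids close is an idea we take from Levin and Milgrom (2010), Emek et al. (2012), Miltersen and Sheffet (2012) and Bergemann et al. (2022). With known values, Emek et al. show that some revenue-optimal signal preserves half of the optimal bidder value. Miltersen and Sheffet obtain half of a related benchmark as revenue. Proposition 4 is a counterpart in which the bids must also withstand deviations in product prices, and its example adapts one of Emek et al.

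A third stream makes product prices endogenous. De Cornière and de Nijs (2016) compare disclosure with privacy and show that disclosure can raise uniform prices. Bergemann, Bonatti and Wu (2024) study auctions and managed campaigns with personalized prices. We keep prices uniform and optimize over all public signals. Our price ladders resemble the max-buying problem of Aggarwal et al. (2004), and Lemma 4 adapts the classical quantization argument of Panter and Dite (1951).

## 3. Model Setup

There are $m$ products, each offered by $N$ sellers at zero cost. A unit mass of consumers have unit demand and valuations $(v^1,\dots,v^m)\in[0,\bar v]^m$. We write $v_i$ for the valuation of seller $i$'s product. A consumer's highest valuation is $V$, and the corresponding product is her *favorite*. We assume $W=E[V]>0$. Except in Proposition 4, the favorite is almost surely unique. In the *Hotelling market*, $m=2$, $v^1=v-tz$ and $v^2=v-t(1-z)$, with $z$ uniform on $[0,1]$ and $v\ge t>0$.

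The more-prominent ad position shows the auction winner. The less-prominent position leads to a list of all other sellers. They are clicked with probabilities $\alpha$ and $\delta$, where $0\le\delta<\alpha\le1$. Clicks are independent of each other, of valuations and of signals. A consumer buys the best offer she sees if its net utility is nonnegative, breaking ties by a fixed rule.

A consumer who clicks the list is a *browser*. One who clicks only the more-prominent position is a *captive*. Their masses are $\delta$ and
$$\kappa=\alpha(1-\delta).$$
Social welfare is the total valuation of the products bought, so its first-best level is $(\kappa+\delta)W$. With $N=1$, the Hotelling market has the demand structure of Zhang et al. (2025).

The *owner* of the ad positions is the platform in the Integrated Setup and an advertising firm in the Independent Setup. The owner first commits, at no cost, to a public signal $s$ with any joint distribution with the valuations. Sellers then simultaneously choose a price $p_i\ge0$ and a bid function $b_i(s)\ge0$. For each consumer, the highest bidder wins and pays the second-highest bid. Ties follow a priority order that may depend on $s$.

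The platform takes a commission $r\in(0,1)$ on sales. We express bids per impression and measure bids and seller profits in units of $1-r$, so the sellers' game does not depend on $r$. Define
$$w_i(s,x)=x\Pr(v_i\ge x\mid s).$$
Winning adds at most $\kappa w_i(s,p_i)$ to seller $i$'s sales revenue. An *equilibrium* is a pure-strategy Nash equilibrium in which no bid exceeds this amount. A deviating seller may change his price and all his bids together.

A *policy* is a signal together with an equilibrium. Let $R$ be its sales revenue, $A$ its advertising payments, $u_i$ seller $i$'s profit, and $U=\sum_i u_i=R-A$. In money, the advertising firm earns $(1-r)A$ and the integrated platform earns $rR+(1-r)A$. The owner therefore maximizes
$$\Pi_\rho=\rho R+(1-\rho)A=A+\rho U,\tag{1}$$
with $\rho=0$ in the Independent Setup and $\rho=r$ in the Integrated Setup. If the supremum is not attained, statements about optimal policies refer to all policies sufficiently close to optimal.

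## 4. Equilibria in the Two Setups

We first account for sales and payments (Section 4.1). We then study the sellers' incentives (Section 4.2) and the owner's choice (Section 4.3). Proofs are collected in the Appendix.

### 4.1. Consumers' Purchases and Sellers' Revenue

Let $X_i=p_i\mathbf 1\{v_i\ge p_i\}$ be what a captive would pay seller $i$. Write $X_{\rm win}$ and $X_{\rm run}$ for this amount for the winner and the runner-up, and $R_b$ for sales revenue from browsers. The identities of the two bidders depend only on $s$, and the payment exceeds neither bid. Hence
$$R=\kappa E[X_{\rm win}]+R_b,\qquad A\le\kappa\min\{E[X_{\rm win}],E[X_{\rm run}]\}.\tag{2}$$

### 4.2. Sellers' Prices and Bids

Let $\sigma_{-i}\ge0$ be the best surplus a consumer can obtain in equilibrium without buying from seller $i$, given the offers she sees.

**Lemma 1.** *In every equilibrium, for every seller $i$ and every $x>0$,*
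$$u_i\ge x\Pr(\text{browser},\ v_i-x>\sigma_{-i}).$$
*Moreover, $R_b\le 2U/N$.*

Revenue from browsers is expensive for the owner to sustain. Any seller of a product could capture it by undercutting, so all $N$ of them must earn enough to refrain.

**Lemma 2.** *Suppose that $\max_i w_i(s,p_i)=\max_{i,x}w_i(s,x)$ at every signal. If $\delta>0$, suppose also that this maximum is always positive and that two sellers of each product charge zero. Then the prices $p_i$ and bids $\kappa w_i(s,p_i)$ form an equilibrium with $R_b=0$.*

The condition says that some seller already makes the most profitable offer to each group of consumers. No change of price can then make it worthwhile to outbid him.

### 4.3. Targeting Decision

A *ladder* is a list of prices for a product, with repetitions allowed. Given one ladder per product, let $Y_1\ge Y_2$ be the two highest prices on the favorite's ladder that do not exceed $V$. Missing prices count as zero. Define
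$$J(\theta,\ell)=\max E[\theta Y_1+(1-\theta)Y_2],\qquad M_k=J(1,k),$$
where the maximum is over ladders of $\ell$ prices. Thus $M_k$ is the revenue of a monopolist who offers each consumer her favorite and may use $k$ prices per product.

**Lemma 3.**

*(i) If $N\ge3$ and $\theta\in[1/2,1]$, some policy has $\Pi_\theta\ge\kappa J(\theta,N-2)$.*

*(ii) If $k\ge1$ and $N\ge2k+2$, some policy has $R=A=\kappa M_k$.*

The owner cannot set prices, yet it can implement its preferred ladders through disclosure alone. In the other direction, the identity $\Pi_\rho=(R+A)/2-(1/2-\rho)U$, together with (2) and Lemma 1, shows that every policy satisfies
$$\Pi_\rho\le\frac\kappa2E[X_{\rm win}+X_{\rm run}]-\Big(\frac12-\frac1N-\rho\Big)U.\tag{3}$$

To bound the first term, sort each ladder and deal its prices alternately into an odd and an even ladder. The two highest affordable prices are adjacent, so
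$$Y_1+Y_2=Y_1^{\rm odd}+Y_1^{\rm even}.\tag{4}$$

Equation (4) explains the threshold. The sum of the top two offers is the revenue of two half-length ladders, whether these coincide or are staggered. The owner puts weight $\rho$ on the higher offer and $1-\rho$ on the lower. It wants the two ladders to coincide when $\rho<1/2$ and to be staggered when $\rho>1/2$.

For general markets we use the following *density condition*: for each product $j$, there is a Riemann integrable $f_j$ with $\Pr(j\text{ is the favorite},\,V\le x)=\int_0^x f_j$ for all $x\in[0,\bar v]$. Put
$$C=\sum_j\Big(\int_0^{\bar v}\sqrt{f_j}\Big)^2.$$
In the Hotelling market, $C=t/2$. We write $E[Z;G]$ for $E[Z\mathbf 1_G]$.

**Lemma 4.** *Assume the density condition and let $\ell\to\infty$.*

*(i) For $\theta\in[1/2,1]$, $\;W-J(\theta,\ell)\le(3/2-\theta)C/\ell+o(1/\ell)$.*

*(ii) For any ladders of at most $\ell$ prices and any events $G$ with $\Pr(G)\to1$,*
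$$E[V-Y_1;G]\ge C/(2\ell)-o(1/\ell).$$

## 5. Impact of Separation

**Proposition 1.** *Consider the Hotelling market with $\delta>0$. Let $N\ge6$ be even, and suppose that*
$$r_N=\frac12-\frac1N-\frac{2\kappa}{\delta(N-3)}>0.$$

*(i) Every optimal policy of the advertising firm attains first-best welfare, leaves sellers zero profit, and has*
$$R=A=\kappa\Big(v-\frac t4-\frac{t}{2(N-2)}\Big).$$

*(ii) If $r<r_N$, the two setups have exactly the same optimal policies.*

*(iii) If $r>1/2$, separation strictly lowers total seller profit and strictly raises consumer surplus.*

*(iv) At every $r$, separation lowers neither social welfare nor consumer surplus.*

One optimal policy of the advertising firm reveals which of $N-2$ equal intervals contains the consumer. For each interval, two sellers of the nearer product charge the lowest valuation of that product in the interval. The remaining four sellers charge zero and serve the browsers.

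Zhang et al. (2025, Lemma 4 and Proposition 1) find that the advertising firm discloses nothing and that separation can reduce welfare. Neither conclusion carries over to this market. Information costs the firm no rent, because every winner has an equally interested rival. The required number of sellers can be modest. For the click-through rates $\alpha=0.7$ and $\delta=0.65$ in their Figure 1, ten sellers per product make separation exactly neutral at every commission up to 29%.

Exact neutrality does not require uniformly distributed tastes.

**Proposition 2.** *Consider one product with any valuation distribution on $[0,\bar v]$. Let $\delta>0$ and $N=2k+2\ge4$, and suppose that*
$$r_N'=\frac12-\frac1N-\frac{\kappa(\alpha+\delta)}{2\delta^2N}>0.$$

*(i) The advertising firm's optimal policies are exactly those with $R=A=\kappa M_k$. If $r<r_N'$, the same is true of the integrated platform.*

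*(ii) Suppose that $Q(x)=\Pr(V\ge x)$ is differentiable on $(0,\bar v)$ and $Q(\bar v)=0$. If $r>1/2$, separation strictly lowers sales and total seller profit.*

Under part (i), either owner extracts from captives exactly what a monopolist with $k$ prices would. The next result covers general product lines and measures the effect above the threshold.

**Proposition 3.** *Fix any number of products, a distribution satisfying the density condition, click-through rates, and $r\ne1/2$. Let $N\to\infty$, and let each owner choose a policy within $o(1/N)$ of optimal. Up to $o(1/N)$, the outcomes in money are as follows.*

| | Independent Setup, or Integrated Setup with $r<1/2$ | Integrated Setup with $r>1/2$ |
|---|---|---|
| Sales | $\kappa W-\kappa C/N$ | $\kappa W-\kappa C/(2N)$ |
| Total seller profit | $0$ | $(1-r)\kappa C/N$ |
| Consumer surplus | $\delta W+\kappa C/N$ | $\delta W+\kappa C/(2N)$ |
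| Social welfare | $(\kappa+\delta)W$ | $(\kappa+\delta)W$ |

Below one half, ownership has no effect even at the order $1/N$ of the surplus that captives retain. Above one half, separation asymptotically doubles that surplus and removes the sellers' profit, with no welfare effect at the same order. Under either owner, captives approach perfect price discrimination as sellers become more numerous, although every seller posts one price. Separation does not prevent this.

Finally, suppose that no seller has a rival offering the same product. Let
$$R^{\max}=\kappa\max_pE[\max_iX_i].$$
When $\delta=0$, this is the revenue of a cartel that sets every seller's uniform price and steers consumers with full information.

**Proposition 4.** *Let $N=1$ and $\delta=0$, and let the valuations of the $m\ge2$ products be exchangeable.*

*(i) Some policy has $R=A\ge(\lfloor m/2\rfloor/m)R^{\max}$. Hence separation preserves at least the fraction $\lfloor m/2\rfloor/m$ of sales, which is one half for even $m$.*

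*(ii) For every $r\in(0,1)$ and $\varepsilon>0$, there is such a market, with $m$ even, in which separation multiplies both sales and social welfare by at most $1/2+\varepsilon$.*

In the market of part (ii), the advertising firm creates an equally interested rival by concealing which of two products the consumer wants. This destroys half of the matches. With resellers, it obtains the same bidding competition without concealing her favorite.

## 6. Conclusion

An independent advertising firm wants close auctions. When products have many resellers, it can have them while targeting accurately, and the efficiency objection to separation disappears in our model. So does most of the hoped-for benefit, because below a commission of about one half the integrated platform chooses the same price discrimination. With exclusive products, the loss from separation can be large even at a small commission.

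These conclusions assume zero costs, a fixed commission, public signals, no reserve price and the owner's preferred pure-strategy equilibrium. The exact neutrality results do not cover odd $N$ or a band of commission rates of width $O(1/N)$ ending at one half. Proposition 3 covers both parities and every fixed rate other than one half asymptotically.

## Appendix

### Proof of Lemma 1

Let seller $i$ deviate to price $x$ and bid zero at every signal. He then pays nothing. Fix the valuations and the signal.

A consumer who clicks both positions sees the same rival offers as before. She buys from $i$ if $v_i-x>\sigma_{-i}$. For consumers who click only the list, there are two cases.

- If $i$ loses after deviating, then either the winner is unchanged or $i$ was the winner. These consumers see $i$ and a subset of the rivals they saw before. They buy from him under the same condition.
- If $i$ wins after deviating, they do not see him. But captives, whose mass is $\kappa\ge\delta(1-\alpha)$, buy from him whenever $v_i\ge x$.

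Taking expectations gives the first claim.

A browser who buys product $j$ pays its lowest or second-lowest posted price, since at most one seller is hidden from her. If she pays $p>0$, then $v_i-x>\sigma_{-i}$ for every seller $i$ of $j$ and every $x<p$. Letting $x\uparrow p$ shows that browser revenue at each of the two prices is at most $u_i$. Take the least profitable seller of each product and sum over products to get $R_b\le2U/N$. ∎

### Proof of Lemma 2

Suppose $\delta>0$. Whatever seller $i$ does, the list contains a rival who offers his product at zero. If $i$ is not one of that product's two zero-price sellers, this holds because at most one of them wins. If he is, the other bids zero and loses to the seller with the positive top bid. So $i$ earns nothing from browsers. This is also true when $\delta=0$.

Let $w^*(s)=\max_{l,x}w_l(s,x)$. After any deviation, seller $i$ earns at most $\kappa w^*(s)-\max_{l\ne i}b_l(s)\ge0$ at signal $s$. He earns exactly this in the proposed profile. Either he is the unique highest bidder and $w_i(s,p_i)=w^*(s)$, or both amounts are zero. ∎

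### Proof of Lemma 3

The objective defining $J(\theta,\ell)$ separates across products. It is upper semicontinuous in the prices, which may be restricted to $[0,\bar v]$. So optimal ladders exist. Take any, with $\theta\in[1/2,1]$.

Fix a product $j$ that is the favorite with positive probability, and condition on that event. Optimality gives $\pi=\Pr(Y_1>0)>0$. Let $a$ be the lowest positive price on the ladder and let $\mu_y=\Pr(Y_1=y)$ for $y>0$.

Give a consumer with $Y_1=y>0$ the signal $(j,y)$. Give a consumer with $V<a$ the signal $(j,y)$ with probability $\mu_y/\pi$. Given this signal, the revenue of product $j$ at price $x$ is proportional to
$$g(x)=x\Pr(V\ge x,\,Y_1=y)+\frac{\mu_y}{\pi}\,x\Pr(x\le V<a).$$
We claim that $g(x)\le g(y)=y\mu_y$. This is immediate for $a\le x\le y$.

*Case $x>y$.* We may assume $g(x)>0$, so the ladder has no price in $(y,x]$. Raise one copy of $y$ to $x$. For consumers with $V\ge x$, neither $Y_1$ nor $Y_2$ falls, and $Y_1$ rises by $x-y$ if it was $y$. For consumers with $y\le V<x$, the pair $(Y_1,Y_2)$ changes from $(y,b)$ to $(b,c)$ for some $b,c\ge0$. Their contribution changes by
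$$-\theta y+(2\theta-1)b+(1-\theta)c\ge-\theta y.$$
Other consumers are unaffected. The objective thus changes by at least $\theta(g(x)-y\mu_y)$, and optimality gives the claim.

*Case $0<x<a$.* Lower one copy of $a$ to $x$. The contribution of a consumer with $V\ge a$ falls by at most $\theta(a-x)$. That of a consumer with $x\le V<a$ rises by $\theta x$. Optimality gives $x\Pr(x\le V<a)\le(a-x)\pi$. Hence $g(x)\le a\mu_y\le y\mu_y$.

Every other product is valued below $V$, so it earns no more than product $j$ at any price. Product $j$ at price $y$ is therefore a best offer at signal $(j,y)$, and its revenue is positive.

For (i), let $N-2$ sellers of each product post its optimal ladder and let the other two charge zero. Lemma 2 gives an equilibrium with $R=\kappa E[Y_1]$ and $A\ge\kappa E[Y_2]$.

For (ii), take $\theta=1$ and $\ell=k$. Let two sellers post each ladder price and let the rest charge zero. Lemma 2 applies and the top two bids always coincide, so $R=A=\kappa M_k$. ∎

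### Proof of Lemma 4

It suffices to treat one product, with density $f=f_j$, and sum over products. Partition $[0,\bar v]$ into $B$ intervals $I$ of length $h$. Fix $\varepsilon>0$ and put $c_I=\varepsilon+\sup_If$.

(i) Place
$$\ell_I=\Big\lfloor(\ell-B)\sqrt{c_I}\Big/\sum_{I'}\sqrt{c_{I'}}\Big\rfloor$$
prices in $I$, with spacing $h/\ell_I$, starting at its left endpoint. Add a second copy of that endpoint, and set unused prices to zero.

On $I$, the function $V-Y_1$ has Lebesgue integral $h^2/(2\ell_I)$, and $Y_1-Y_2\le h/\ell_I$. The product's contribution to $W-J(\theta,\ell)$ is therefore at most
$$\Big(\frac32-\theta\Big)\sum_I\frac{c_Ih^2}{\ell_I}=\Big(\frac32-\theta\Big)\frac{\big(\sum_Ih\sqrt{c_I}\big)^2+o(1)}{\ell}.$$
Let $B\to\infty$ and then $\varepsilon\to0$. By Riemann integrability, $\sum_Ih\sqrt{c_I}\to\int\sqrt f$.

(ii) Now let $\ell_I$ count the ladder's prices in $I$. Let $G_I$ be the event that $G$ occurs, $j$ is the favorite and $V\in I$, and put $\mu_I=\Pr(G_I)$. The values $V\in I$ with $V-Y_1\le y$ have Lebesgue measure at most $(\ell_I+1)y$. Hence
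$$E[V-Y_1;G_I]\ge\int_0^\infty\big(\mu_I-c_I(\ell_I+1)y\big)_+\,dy=\frac{\mu_I^2}{2c_I(\ell_I+1)}.$$
By the Cauchy–Schwarz inequality, the sum over $I$ is at least
$$\frac{\big(\sum_I\mu_I/\sqrt{c_I}\big)^2}{2(\ell+B)}.$$
As $\ell\to\infty$, we have $\mu_I\to\int_If$. Next let $B\to\infty$. Since $f$ is bounded and almost everywhere continuous, $\sum_Ic_I^{-1/2}\int_If\to\int f/\sqrt{f+\varepsilon}$. This tends to $\int\sqrt f$ as $\varepsilon\to0$. ∎

### Proof of Proposition 1

Rescale so that $t=1$. Then $V$ is uniform on $[v-1/2,v]$ and $W=v-1/4$. Put $\gamma=1/(N-2)$ and $A^*=\kappa(W-\gamma/2)$. Note that $V\ge v-1/2\ge\gamma$.

*An upper bound for every policy.* Let $e_i=(X_i-V+\gamma)_+$. Then
$$X_{\rm win}+X_{\rm run}\le2(V-\gamma)+\sum_ie_i,\qquad e_i\le(p_i-v_i+\gamma)_+\mathbf 1\{v_i\ge p_i\}.\tag{5}$$
Since $v_i$ has density at most one, $E[e_i]\le\gamma^2/2$. Since $X_i\le p_i$ and $V$ has density two, we also have $E[e_i]\le(p_i+\gamma-v+1/2)_+^2\le p_i^2$.

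Let $x_j$ be the smaller of $\gamma$ and the second-lowest price of product $j$. Each of that product's two cheapest sellers has $E[e_i]\le x_j^2$. Using the bound $\gamma^2/2$ for the other $2(N-2)$ sellers gives
$$\tfrac12E[X_{\rm win}+X_{\rm run}]\le W-\gamma/2+x_1^2+x_2^2.$$

Apply Lemma 1 to the cheapest seller $i$ of product $j$, with $0<x<x_j$. If $v^j-x$ exceeds the valuation of the other product, then $v_i-x>\sigma_{-i}$. This has probability $(1-x)/2$. Letting $x\uparrow x_j$ and using $x_j\le\gamma$, we obtain
$$u_i\ge\frac{\delta x_j(1-\gamma)}2\ge\frac{\delta(N-3)}2x_j^2.\tag{6}$$
This also holds when $x_j=0$. Substituting into (3) yields
$$\Pi_\rho\le A^*-(r_N-\rho)U.\tag{7}$$

*Parts (i) and (ii).* Let $k=(N-2)/2$. The ladder $v-\frac12,\ v-\frac12+\gamma,\dots,v-\gamma$ shows that $M_k\ge W-\gamma/2$. By Lemma 3(ii) and (7), equality holds and some policy has $R=A=A^*$. By (7), for every $\rho<r_N$ the optimal policies are exactly those with $R=A=A^*$.

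It remains to show that any such policy is first-best. Since $U=0$, (6) gives $x_1=x_2=0$. So every browser sees her favorite at price zero and buys it.

Equality in (7) also forces equality almost surely in the first inequality of (5), and in the second for every seller with a positive price. The first equality implies $X_{\rm win}\ge V-\gamma$. This is almost surely strict, because $V$ has no atoms and $X_{\rm win}$ takes finitely many values. So a captive buys, and the winner $i$ has $p_i>0$ and $e_i>0$. The second equality then gives $v_i=V$.

*Part (iv).* The integrated platform obtains $\Pi_r\ge A^*$, so its sales are at least $A^*$. Its welfare is at most first-best. Consumer surplus is welfare minus sales, so both comparisons follow from (i).

*Part (iii).* Take two copies of each price in the ladder above. For one product, raise one copy of the top price $y=v-\gamma$ by $\varepsilon\in(0,\gamma)$. Since $k\ge2$, the pair $(Y_1,Y_2)$ becomes $(y,y-\gamma)$ on $[y,y+\varepsilon)$ and $(y+\varepsilon,y)$ on $[y+\varepsilon,v]$. Thus $E[rY_1+(1-r)Y_2]$ changes by
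$$r\varepsilon(\gamma-\varepsilon)-(1-r)\gamma\varepsilon=\varepsilon\big((2r-1)\gamma-r\varepsilon\big),$$
which is positive for small $\varepsilon$.

By Lemma 3(i), the platform obtains $\Pi_r>A^*$. Every policy has $A\le A^*$, so its policy has $U>0$ and $R>A^*$. Consumer surplus is therefore strictly below its level in (i). ∎

### Proof of Proposition 2

(i) Label sellers so that $p_1\le p_2\le\cdots$, and put $y_i=p_iQ(p_i)=E[X_i]$. Applying (4) to the $2k$ sellers other than 1 and 2 gives
$$E[X_{\rm win}+X_{\rm run}]\le2M_k+y_1+y_2.$$
Lemma 1 with $x\uparrow p_1$ gives $u_i\ge\delta y_1$ for every $i$. With $x\uparrow p_2$ it gives $u_1\ge\delta y_2$. Both bounds are trivial if the relevant price is zero.

Given the valuation and the signal, seller 1 is seen with probability at most $\alpha$, so $u_1\le\alpha y_1$. Therefore
$$y_1+y_2\le\Big(1+\frac\alpha\delta\Big)y_1\le\frac{(\alpha+\delta)U}{\delta^2N}.$$
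By (3), $\Pi_\rho\le\kappa M_k-(r_N'-\rho)U$. Lemma 3(ii) attains $\kappa M_k$ with $U=0$, which proves (i).

(ii) Take an optimal ladder $q_1\le\dots\le q_k$ for $M_k$, and put $q_0=0$. Since $V$ has no positive atoms, some additional price would strictly increase revenue. So no price on the ladder is redundant. In particular, $q_{k-1}<q_k<\bar v$ and $Q(q_k)>0$.

Double the ladder and raise one copy of $q_k$ by $\varepsilon$. The differentiable function $(x-q_{k-1})Q(x)$ has a local maximum at $q_k$. By (4), it follows that $E[Y_1+Y_2]=2M_k+o(\varepsilon)$. Also, $E[Y_1]=M_k+\varepsilon Q(q_k+\varepsilon)$. Hence, for small $\varepsilon$,
$$E[rY_1+(1-r)Y_2]=M_k+(2r-1)Q(q_k)\varepsilon+o(\varepsilon)>M_k.$$
By Lemma 3(i), the platform obtains $\Pi_r>\kappa M_k\ge A$. Its policy therefore has $U>0$ and $R>\kappa M_k$. ∎

### Proof of Proposition 3

Rescale so that $\bar v=1$, and let $\rho\in\{0,r\}$. Use Lemma 3(ii) with $k=\lfloor N/2\rfloor-1$ when $\rho<1/2$, and Lemma 3(i) when $\rho>1/2$. By Lemma 4(i), the owner's policy satisfies
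$$W-\frac{\Pi_\rho}\kappa\le\begin{cases}C/N+o(1/N),&\rho<1/2,\\[2pt](3/2-\rho)C/N+o(1/N),&\rho>1/2.\end{cases}\tag{8}$$

*Step 1: browsers.* Let $H$ be $V$ minus the consumer's equilibrium surplus, and let $L=E[H;\text{browser}]$. Then $L$ is the sum of $R_b$ and the browsers' welfare shortfall from first-best.

Applying Lemma 1 to the least profitable seller of product $j$ gives
$$x\Pr(\text{browser},\ j\text{ is the favorite},\ H>x)\le U/N.$$
Summing over $j$ and integrating over $x$ gives
$$L\le m\int_0^1\min\Big\{1,\frac U{Nx}\Big\}dx=m\frac UN\Big(1+\ln\frac NU\Big),\tag{9}$$
where the right side is zero if $U=0$. This bound increases with $U$. Since $U\le1$, we get $L=O(\ln N/N)$.

Next, $R\le\kappa W+L$ and (8) give $(1-\rho)U=R-\Pi_\rho\le L+O(1/N)$. So $U=O(\ln N/N)$. A second use of (9) gives $L=O(\ln^2N/N^2)=o(1/N)$.

*Step 2: captives.* Put $S=E[X_{\rm win}]$ and $a=A/\kappa$. Define $D_1=W-S$ and $D_2=2W-S-a$. By (2), the quantities $D_1$, $D_2$ and $S-a=D_2-2D_1$ are nonnegative. By Step 1, the left side of (8) equals, up to $o(1/N)$,
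$$\tfrac12D_2+\big(\tfrac12-\rho\big)(S-a)=(1-\rho)D_2+(2\rho-1)D_1.\tag{10}$$
Use the first form if $\rho<1/2$ and the second if $\rho>1/2$. In both cases $D_2=O(1/N)$.

Let $Z=(V-X_{\rm win})+(V-X_{\rm run})$. Both terms are nonnegative, and $E[Z]\le D_2$ by (2). Let $V'$ be the second-highest product valuation, with $V'=0$ if $m=1$. Define
$$G=\{X_{\rm win}>V',\ X_{\rm run}>V'\}.$$
Outside $G$ we have $Z\ge V-V'$. The variable $V-V'$ is almost surely positive and its law does not depend on $N$. Since $E[Z]\to0$, it follows that $\Pr(G)\to1$.

On $G$, both bidders offer the favorite at affordable prices. Regard the posted prices as ladders. Then on $G$ we have $X_{\rm win}\le Y_1$ and $X_{\rm win}+X_{\rm run}\le Y_1+Y_2$. Apply Lemma 4(ii) to these ladders and, through (4), to their odd and even parts, which have at most $\lceil N/2\rceil$ prices. This gives
$$D_1\ge\frac C{2N}-o(1/N),\qquad D_2\ge E[Z]\ge E[Z;G]\ge\frac{2C}N-o(1/N).\tag{11}$$

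*Step 3: matching the bounds.* All equalities in this step hold up to $o(1/N)$. Compare (8), (10) and (11).

- If $\rho<1/2$, then $D_2=2C/N$ and $S-a=0$. Hence $D_1=C/N$.
- If $\rho>1/2$, the identity $2(1-\rho)+(2\rho-1)/2=3/2-\rho$ forces $D_2=2C/N$ and $D_1=C/(2N)$. Hence $S-a=C/N$.

Since $R=\kappa(W-D_1)$ and $U=\kappa(S-a)$, the first two rows of the table follow.

In both cases the second chain in (11) is tight, so $E[Z;G^c]=o(1/N)$. A captive's welfare shortfall is zero on $G$ and at most $V-X_{\rm win}\le Z$ elsewhere. Together with Step 1, this gives the welfare row. Consumer surplus is welfare minus sales. ∎

### Proof of Proposition 4

(i) Form $k=\lfloor m/2\rfloor$ pairs of sellers $\{2j-1,2j\}$. For pair prices $q_1,\dots,q_k$, define
$$Z_j=\frac{q_j}2\big(\mathbf 1\{v_{2j-1}\ge q_j\}+\mathbf 1\{v_{2j}\ge q_j\}\big).$$
Choose $q$ to maximize $E[\max_jZ_j]$. The maximum $P$ exists by upper semicontinuity. Let both members of pair $j$ charge $q_j$, and let any unpaired seller charge zero. The signal $s$ is the smallest index maximizing $Z_j$.

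*This is an equilibrium.* Fix a signal $j$ of positive probability. The event $\{s=j\}$ is unchanged by swapping the valuations within pair $j$, so both members have the same function $w_i(j,\cdot)$. The price $q_j$ maximizes this function. Otherwise, changing $q_j$ while keeping the assignment of consumers to pairs would yield more than $P$.

Now take $i$ in pair $j$ and $l$ outside it. Consider a consumer with $s=j$ and $v_l\ge x>v_i$. Swapping $v_i$ and $v_l$ weakly raises $Z_j$ and raises no other pair's score, so the signal remains $j$. By exchangeability,
$$\Pr(s=j,\ v_l\ge x>v_i)\le\Pr(s=j,\ v_i\ge x>v_l).$$
Hence $w_l(j,x)\le w_i(j,x)\le w_i(j,q_j)$. Lemma 2 applies, and $R=A=\kappa P$.

*Its revenue.* We claim that $2P\ge E[\max_{i\le2k}X_i]$ for any prices $p$. Choose each $q_j$ from the two prices in pair $j$ by an independent fair coin. Condition on the unordered valuations in every pair. By exchangeability, their orders are also independent fair coins.

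Consider a pair with prices $a\ge b$ and valuations $x\ge y$. Let $O_j$ be the larger $X_i$ in the pair. Each of $O_j$ and $2Z_j$ takes two equally likely values:

| Case | $O_j$ | $2Z_j$ |
|---|---|---|
| $y<b$ | $a\mathbf 1\{x\ge a\},\ b\mathbf 1\{x\ge b\}$ | the same |
| $b\le y\le x<a$ | $b,\ b$ | $0,\ 2b$ |
| $b\le y<a\le x$ | $a,\ b$ | $a,\ 2b$ |
| $a\le y$ | $a,\ a$ | $2a,\ 2b$ |

In every row, $E[\max\{O_j,c\}]\le E[\max\{2Z_j,c\}]$ for each constant $c$, by monotonicity and Jensen's inequality. The $O_j$ are conditionally independent, and so are the $Z_j$. Replacing one pair at a time gives $E[\max_jO_j]\le2E[\max_jZ_j]$. Averaging over valuations, and noting that no realization of $q$ yields more than $P$, proves the claim.

Take $p$ attaining $R^{\max}$. If $m$ is even, the claim gives $\kappa P\ge R^{\max}/2$. If $m$ is odd, some seller can be removed while losing at most the fraction $1/m$ of $R^{\max}$. By exchangeability we may label him the unpaired seller. In both cases $\kappa P\ge(k/m)R^{\max}$.

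Sales in the Independent Setup are at least its advertising payments, which are at least $\kappa P$. No policy has sales above $R^{\max}$. This proves (i).

(ii) Let $m$ be even and $0<c<1/2$. Each consumer values one uniformly chosen product at 1 and all others at $c$.

A seller with $w_i(s,p_i)\ge1/2$ has $p_i\in(c,1]$, so he sells only when his product is the favorite. The posterior probabilities of two different favorites sum to at most one. Hence every policy has $A\le\kappa/2$. Equality requires that, at almost every signal, the winner and the runner-up both charge 1 and each is the favorite with probability $1/2$.

By Lemma 2, equality is attained when all sellers charge 1 and the signal reveals the pair containing the favorite. So sales and welfare both equal $\kappa/2$ in the Independent Setup.

For the Integrated Setup, let seller $m$ charge $c$ and all others charge 1. If the favorite is $i<m$, send the signal $i$. If it is $m$, send a uniformly chosen signal from $\{1,\dots,m-1\}$. At signal $i$, seller $i$ has value $1-1/m$, the highest possible, and seller $m$ has value $c$. By Lemma 2, the platform can obtain
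$$\Pi_r=\kappa\big[r(1-1/m)+(1-r)c\big].$$
Since $A\le\kappa/2$, every policy at least this profitable has
$$R\ge\kappa\Big[1-\frac1m-\frac{1-r}r\Big(\frac12-c\Big)\Big].$$
Welfare is at least sales, and the right side tends to $\kappa$ as $m\to\infty$ and $c\uparrow1/2$. ∎
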